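\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter\ip{\langle}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The cost of whitening in differentially private mean estimation}
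\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample mean is accurate in Mahalanobis norm and costs one matrix--vector product. Private estimators, such as the balloon mean, first whiten the data. We study how much of this work is unavoidable when the data and a known covariance $\kappa^{-1}I\preceq\Sigma\preceq I$ are accessed only through matrix--vector products. For $n\ge d/\rho$ elliptical observations in dimension $d$, under $n^{-3}$-approximate $\rho$-zero-concentrated privacy with $1/d\le\rho\le1$, the minimax error with $q$ passes of $b$ products has order
\[
\sqrt{\frac dn}+\frac{d\sqrt\kappa}{q\,n\sqrt\rho},
\]
capped at a polynomial prior bound on the mean. This holds, with no logarithmic gap, when $q$ exceeds a constant, $b\gtrsim\log n$ and $q^7b^4\lesssim\rho d$. When $d\gtrsim\log n$, we also show that order $d$ products are necessary for any nontrivial error bound that is free of $\kappa$. The latter bound holds without privacy for estimators that withstand one outlier with probability $1-n^{-3}$.
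\end{abstract}

\section{Introduction}
Much of the work on differentially private mean estimation measures error in the Mahalanobis norm $|x|_\Sigma=|\Sigma^{-1/2}x|$, see e.g., \citep{KLSU,Biswas,Brown21,Brown23,KDH,Ramsay}. The sample mean has error of order $\sqrt{d/n}$ in this norm, and it never uses $\Sigma$. The private estimators do use $\Sigma$, or an estimate of it, to measure how far out each observation lies. For instance, the balloon mean of \citet{Ramsay} repeatedly clips the data to Mahalanobis balls. Its iterations take nearly linear time, but the initial whitening takes time $O(d^3+nd^2)$.

\citet[Section~4]{Ramsay} argues that this cost belongs to the problem rather than the estimator, since any method with a uniform Mahalanobis guarantee would have to whiten or do something equivalent. No proof is given. In view of the sample mean, the claim can hold only as a consequence of privacy or robustness. We prove that each of these two requirements implies it, for estimators built from matrix--vector products. We also find the rate at which a private estimator can trade whitening for observations.

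The reason for the lower bound is the following. Suppose that $\Sigma$ is nearly singular on a large subspace. To estimate the component of the mean in this subspace, an estimator must in effect form a weighted sum of the observations, with weights that add up to about one. Now give a single observation a component of length $h\asymp\sqrt d/q$ in that subspace, and adjust its other components so that its inner products with its first $O(q)$ images under $\Sigma$ are unchanged. We show that $q$ passes cannot tell this observation from a clean one. It therefore keeps its weight, which is about $1/n$ on average, and moves the output by about $h/n$. Privacy then forces noise of size $h/(n\sqrt\rho)$ in each of order $d$ directions, and the Mahalanobis norm magnifies these directions by $\sqrt\kappa$.

\subsection{Related work}
With unlimited computation, the condition number of a known covariance plays no role, since the data can be whitened. Accordingly, it does not appear in the fingerprinting lower bounds for mean estimation \citep{BUV,KLSU}. Under approximate privacy, it can be avoided even when $\Sigma$ is unknown \citep{Brown21}, and in polynomial time \citep{Brown23,KDH}. The polynomial time estimators invert an empirical covariance matrix. The closest lower bound that we know of is that of \citet{Gaucher}, who show that finite Mahalanobis error is essentially impossible when $\Sigma$ is unknown and $n\le d-2$. There, the sample does not determine the range of $\Sigma$. Here, $\Sigma$ is available, $n\ge d$, and the obstacle is computational.

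Matrix--vector lower bounds are known for linear regression \citep{Braverman}, Gaussian sampling \citep{Chewi} and linear systems \citep{DEM,Shamir}. They show that tasks like whitening are expensive. They do not show that a mean estimator has to perform such a task, and a mean estimator may also multiply by a data matrix that carries information about $\Sigma$. We borrow three tools from this literature: reduction to Krylov methods by a random rotation, moment matching on the spectrum \citep{Chewi,DEM,Shamir}, and the stability of Wishart matrices under adaptive products \citep{Braverman}. Our moment matching is applied to one observation, while the matrix stays fixed. Summing a test statistic over the observations is taken from fingerprinting.

The estimator that attains our bound combines known ideas. It uses iterated clipping \citep{Biswas,Ramsay}, with norms replaced by random sketches as in \citet{Bu}. That symmetry removes the cost of heavy tails is also known, see \citet{Novikov}.

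\subsection{Contributions}
Under the conditions stated in Sections~\ref{sec:back} and~\ref{sec:theory}, we obtain the following.
\begin{itemize}
\item We prove that a private estimator making $q$ passes of $b\gtrsim\log n$ products, with $q^7b^4\lesssim\rho d$, has error at least of order $d\sqrt\kappa/(qn\sqrt\rho)$, capped at the prior bound on the mean. This holds for Gaussian data and for arbitrary adaptive, randomized estimators.
\item We give a variant of the balloon mean that matches this bound, up to a constant factor and the sampling error $\sqrt{d/n}$, on uncontaminated elliptical data with two moments. It satisfies approximate zero-concentrated privacy.
\item We prove that $d/200$ products, however they are scheduled, leave an error at least of order $\sqrt\kappa/(nd)$, with the same cap. Either privacy or high-probability robustness to one outlier is enough for this conclusion.
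\end{itemize}

\section{Background}\label{sec:back}
\subsection{Problem}
We use the elliptical model of \citet{Ramsay}, without contamination. Let $X\in\re^{n\times d}$ have rows $X_1,\dots,X_n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.
\begin{condition}\label{cond:model}
The rows are independent copies of $\mu+\ell\,\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere, $\ell\geq0$ is independent of $U$, and $\E\ell^2=d$. In addition, $\kappa^{-1}I\preceq\Sigma\preceq I$ and $|\mu|_\Sigma\le R$, where $\kappa$ and $R$ are known.
\end{condition}
This includes the Gaussian law $\cN(\mu,\Sigma)$. The computational model is as follows.
\begin{definition}
A \emph{$(q,b)$-estimator} works in $q$ passes. In each pass it requests at most $b$ products of the forms $Xv$, $X^\top\psi$ and $\Sigma v$, with $v\in\re^d$ and $\psi\in\re^n$. Its requests and its output are arbitrary measurable functions of its own randomness and of the answers from earlier passes.
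\end{definition}
Products are exact, and all other computation is free. The sample mean $X^\top\one/n$ is a $(1,1)$-estimator. At the other extreme, every estimator is a $(1,2d)$-estimator, because $2d$ products reveal both matrices.

\subsection{Differential privacy}
Two data matrices are adjacent if they differ in at most one row. The covariance is public. Only the final output has to be private, for each fixed $\kappa^{-1}I\preceq\Sigma\preceq I$. Let $\mathrm D_\lambda$ denote the R\'enyi divergence of order $\lambda$.
\begin{definition}[\citealp{BS}]
An estimator is \emph{$(\rho,\delta)$-zCDP} if its output laws on any two adjacent inputs can be written as $(1-\delta)G_1+\delta G_1'$ and $(1-\delta)G_2+\delta G_2'$, where $\mathrm D_\lambda(G_1|G_2)$ and $\mathrm D_\lambda(G_2|G_1)$ are at most $\lambda\rho$ for all $\lambda>1$.
\end{definition}
The case $\delta=0$ is zero-concentrated differential privacy ($\rho$-zCDP). Moreover, $(\epsilon,\delta)$-differential privacy implies $(\epsilon^2/2,\delta)$-zCDP \citep{BS}. Our lower bounds therefore cover both notions. They use only the following consequence of the definition.
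\begin{proposition}\label{prop:test}
Let $\rho\le1$, and let $\E$ and $\E'$ denote expectation over the output of a $(\rho,\delta)$-zCDP estimator on two adjacent inputs, which may be random. For every bounded function $\phi$,
\[
\E'\phi\le\E\phi+3\sqrt{\rho\,\E\phi^2}+2\delta\sup|\phi|.
\]
\end{proposition}
\begin{proof}
For fixed inputs, the order $\lambda=2$ bounds the $\chi^2$-divergences between $G_1$ and $G_2$ by $e^{2\rho}-1\le9\rho$. The Cauchy--Schwarz inequality gives the claim. Jensen's inequality extends it to random inputs.
\end{proof}
For the upper bound we use two standard facts \citep{BS}. Adding $\cN(0,\Delta^2I/(2\rho))$ to a statistic with Euclidean sensitivity $\Delta$ gives $\rho$-zCDP, and the parameters $\rho$ add under adaptive composition.

\section{Algorithm description}
We first describe the estimator that attains the lower bound. Suppose that $R\le n^w$ for a constant $w>0$, and put $M=\lceil4w\rceil+3$ and $D=\lfloor q/(3M)\rfloor$. We replace $\Sigma^{-1/2}$ and $\Sigma^{1/2}$ by polynomials of degree at most $D$. Let $\Phi_0=0$, $\Phi_1=1$ and $\Phi_{k+1}(t)=2+2(1-2t)\Phi_k(t)-\Phi_{k-1}(t)$, and define
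\[
f(t)=\sum_{k=1}^D\frac{\Phi_k(t)}{k^2},\qquad B=f(\Sigma),\qquad \Gamma=25(\Sigma+D^{-2}I)B.
\]
The polynomial $f(t)$ is comparable to $\min\{D,t^{-1/2}\}$. Thus $\{x:|B(x-c)|\le r\}$ resembles a Mahalanobis ball whose short axes have been lengthened to $r/D$. The radii are
\[
r_m=A\max\{\sqrt{n\rho},\,n^{w-m/4}\}\quad(0\le m\le M-2),\qquad r_{M-1}=A\sqrt d,
\]
where $A$ is a large constant that depends only on $w$. The procedure is given in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{PolynomialBalloonMean}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Products with $X$ and $\Sigma$, passes $q$, width $b$, budget $\rho$, exponent $w$
\STATE $\tilde\mu_0\gets0$, \ $s\gets\sqrt{M/\rho}$
\FOR{$m=0,\dots,M-1$}
\STATE Draw $\Omega\in\re^{d\times b}$ with independent $\cN(0,1/b)$ entries, $z\sim\cN(0,I_d)$ and $z_0\sim\cN(0,1)$
\STATE $p_i\gets\min\{1,\ r_m/|\Omega^\top B(X_i-\tilde\mu_m)|\}$ for $i=1,\dots,n$
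\STATE $\Delta_m\gets n^{-1}\{\sum_ip_i(X_i-\tilde\mu_m)+4r_ms\,\Gamma z\}$, \quad $N_m\gets\max\{1/2,\ n^{-1}(\sum_ip_i+sz_0)\}$
\STATE $\tilde\mu_{m+1}\gets\tilde\mu_m+\Delta_m/N_m$
\ENDFOR
\RETURN $\tilde\mu_M$
\end{algorithmic}
\end{algorithm}

The observations are never whitened one by one. All $n$ weights are read off from $B\Omega$ and $XB\Omega$.

\section{Theory}\label{sec:theory}
We begin with the privacy and cost of the algorithm. Constants may depend on $w$ and on nothing else. We write $x\lesssim y$ or $x=O(y)$ for an inequality up to such a constant, and $x\asymp y$ if $x\lesssim y\lesssim x$. All remaining proofs are in Appendix~\ref{app}.
\begin{proposition}\label{prop:priv}
For $q\ge3M$, Algorithm~\ref{alg} is a $(q,b)$-estimator and is $(\rho,\delta)$-zCDP with $\delta=\min\{1,2Me^{-b/4}\}$. For a dense covariance matrix, it runs in time $O(b(nd+qd^2))$.
\end{proposition}

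The statistical results use the following range of parameters.
\begin{condition}\label{cond:par}
We have $n\ge2$, $\kappa\ge2$, $1\le R\le n^w$, $1/d\le\rho\le1$, $n\ge d/\rho$, and $d\ge C_0\log n$ for a sufficiently large constant $C_0$.
\end{condition}
For comparison, the main theorem of \citet{Ramsay} also takes a polynomial initial radius, and it assumes $n\gtrsim d\log n/\rho$. Note that Condition~\ref{cond:par} forces $n$ and $d$ to be large.

Say that $\tilde\mu$ has \emph{error $\alpha$} if $\Pr(|\tilde\mu-\mu|_\Sigma\le\alpha)\ge2/3$ for every law in Condition~\ref{cond:model}. Let $\cE(q,b)$ be the infimum of the errors of all $(\rho,n^{-3})$-zCDP $(q,b)$-estimators. Our main result determines this quantity.
\begin{theorem}\label{thm:main}
There are constants $C_1,c_1>0$ with the following property. If Condition~\ref{cond:par} holds, $q\ge C_1$, $b\ge20\log n$ and $q^7b^4\le c_1\rho d$, then
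\begin{equation}\label{eq:main}
\cE(q,b)\asymp\min\left\{R,\ \sqrt{\frac dn}+\frac{d\sqrt\kappa}{q\,n\sqrt\rho}\right\}.
\end{equation}
The lower bound holds for all $q\ge1$ with $q^7b^4\le c_1\rho d$, even if accuracy is required only for Gaussian data. The upper bound does not need $q^7b^4\le c_1\rho d$.
\end{theorem}
Suppose that the cap $R$ is not active. Within the range of the theorem, matching the sample mean then takes order $1+\sqrt{\kappa d/(n\rho)}$ passes. When $n\asymp d/\rho$, this is $\sqrt\kappa$, the number of products needed to solve a linear system in $\Sigma$ to constant accuracy \citep{DEM}. For example, if $n=d=R$, $\rho=1$, $\kappa=d^{1/4}$ and $b=\lceil20\log n\rceil$, then order $d^{1/8}$ passes are necessary and sufficient for constant error. Without privacy, one product suffices.

Two other features of \eqref{eq:main} deserve mention. The privacy term depends on passes and observations only through $qn$, so each can replace the other. Also, the rate does not involve $b$, so wider passes do not help within this range.

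The next result allows a number of products proportional to the dimension.
\begin{theorem}\label{thm:linear}
Suppose that Condition~\ref{cond:par} holds and $qb\le d/200$. Let $\tilde\mu$ be a $(q,b)$-estimator that satisfies one of the following for all Gaussian laws in Condition~\ref{cond:model}.
\begin{enumerate}[label=(\alph*)]
\item It is $(\rho,n^{-3})$-zCDP, and $\Pr(|\tilde\mu-\mu|_\Sigma\le\alpha)\ge2/3$.
\item After any fixed vector is added to any one fixed row, $\Pr(|\tilde\mu-\mu|_\Sigma\le\alpha)\ge1-n^{-3}$.
\end{enumerate}
Then $\alpha\gtrsim\min\{R,\ \sqrt\kappa/(nd)\}$.
\end{theorem}
Once $\kappa\ge(ndR)^2$, such an estimator improves on the constant estimate $0$ by at most a constant factor. A nontrivial guarantee that is uniform in $\Sigma$ therefore takes order $d$ products, which is as many as it takes to read $\Sigma$. In this sense, the whitening step of the balloon mean cannot be improved.

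\begin{remark}[Scope of the model]
Our lower bounds count products. They are not bounds on running time, and they do not cover estimators that operate on the entries of $X$ or $\Sigma$, for example by computing exact row norms. If products are carried out by the schoolbook method, then order $d$ of them cost at least order $d^3$ operations, which is the term discussed by \citet{Ramsay}.
\end{remark}

\section{Summary of results and future directions}
In the matrix--vector model, the Mahalanobis norm is free for the sample mean and costly for private or robust estimators. For private estimators with few passes, a balloon whose shape is a polynomial in $\Sigma$ is optimal up to constants.

Three questions are left open. First, we do not know whether \eqref{eq:main} continues to hold until $qb$ is proportional to $d$. Beyond the range of Theorem~\ref{thm:main}, we have only the weaker bound of Theorem~\ref{thm:linear}. Second, our upper bound has $\delta>0$, although $\delta$ decays exponentially in $b$. Exact zCDP might require more products. Third, we have not determined how a positive fraction of outliers changes the trade-off.

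\appendix
\section{Technical Proofs}\label{app}
\paragraph{Overview of proof strategy:} After a random rotation, every estimator outputs a weighted sum of the rows, plus a combination of independent Gaussian vectors, plus a vector that is invisible in the nearly singular directions (Lemma~\ref{lem:normal}). Accuracy forces the weights to have a large sum and the Gaussian part to be small (Lemma~\ref{lem:weights}). Products with the clean rows can be simulated from products with the covariance (Lemma~\ref{lem:sim}). It then remains to hide one outlier, which is done by Lemma~\ref{lem:hidden} for Theorem~\ref{thm:main} and by Lemma~\ref{lem:wishart} for Theorem~\ref{thm:linear}. The upper bound is Lemma~\ref{lem:upper}. Gaussian tail bounds come from Lemma~\ref{lem:facts} and are used without further comment.

\paragraph{Notation for the lower bounds:} Let $\tilde\mu$ be a $(q,b)$-estimator with error $\alpha$ on Gaussian data. We may assume that $0<\alpha\le R/4$. Put
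\[
K=qb+1\le d/100,\qquad\theta=\alpha/\sqrt\kappa,\qquad\sigma=4\theta/\sqrt d.
\]
Fix a subspace $E_*$ of dimension $\lfloor d/4\rfloor$, with projection $P_*$, and fix $\mu\in E_*$ with $|\mu|=R/\sqrt\kappa$. We only consider matrices $\Sigma_0\succeq0$ that vanish on $E_*$, and data with $X_i-\mu\perp E_*$ for all $i$. A row is \emph{clean} if it is an independent draw from $\cN(\mu,\Sigma_0)$. Define
\begin{equation}\label{eq:rot}
\hat\mu(X,\Sigma_0)=O^\top\tilde\mu\big(XO^\top+\kappa^{-1/2}G,\ O\Sigma_0O^\top+\kappa^{-1}I\big),
\end{equation}
where $O$ is Haar orthogonal and $G\in\re^{n\times d}$ is standard Gaussian, both independent of everything else. Let
\[
\cG=\{|P_*(\hat\mu-\mu)|\le\theta\}.
\]
Suppose that $\|\Sigma_0\|\le1/2$. Then the covariance in \eqref{eq:rot} is admissible, so Proposition~\ref{prop:test} applies to $\hat\mu$ whenever $\tilde\mu$ is private. If all rows are clean, then given $O$ the input to $\tilde\mu$ is a Gaussian sample satisfying Condition~\ref{cond:model}. Since $\Sigma_0+\kappa^{-1}I$ equals $\kappa^{-1}I$ on $E_*$, we then have $\Pr(\cG)\ge2/3$.

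By Lemma~\ref{lem:normal}, we may write
\begin{equation}\label{eq:form}
\hat\mu=X^\top\omega+Za+\Sigma_0v,
\end{equation}
where $Z\in\re^{d\times K}$ is standard Gaussian and independent of $(X,\Sigma_0)$, and $\omega,a,v$ are random. Lemma~\ref{lem:weights} gives an event $\cZ$, determined by $P_*Z$, with $\Pr(\cZ^c)\le n^{-10}$ and
\begin{equation}\label{eq:A}
|a|\le\sigma\quad\text{and}\quad\sum_i\omega_i\ge1/2\qquad\text{on }\cA\coloneqq\cG\cap\cZ.
\end{equation}
The event $\cA$ is determined by $(P_*Z,\omega,a)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Proposition~\ref{prop:priv}, Lemma~\ref{lem:upper}, and the fact that the constant estimate $0$ has error $R$. The lower bound $\sqrt{d/n}$ is Lemma~\ref{lem:facts}(d). It remains to prove that $\alpha\gtrsim d\sqrt\kappa/(qn\sqrt\rho)$.

\emph{The covariance.} Let $L=4q+2$, and set
\[
t_j=\frac12\sin^2\frac{j\pi}{2L}\quad(0\le j\le L),\qquad d_j=\left\lceil\frac d{8j^2}+\frac d{8L}\right\rceil\quad(1\le j\le L).
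\]
We have $\sum_{j\ge1}d_j\le d(\pi^2/48+1/8)+L\le d/2$. Split $E_*^\perp$ into orthogonal subspaces $E_0,\dots,E_L$ of dimensions $d_0,\dots,d_L$, where $d_0\ge d/4$ is what remains. Let $P_j$ be the projections, and take $\Sigma_0=\sum_jt_jP_j$. Since $t_j\ge j^2/(2L^2)$,
\begin{equation}\label{eq:mass}
d_j\ge\frac d{8L}\quad(j\ge0),\qquad t_jd_j\ge\frac d{16L^2}\quad(j\ge1).
\end{equation}
Fix a unit vector $u\in E_0$, and put
\[
\zeta=Z^\top u,\qquad h=\frac{\sqrt d}{8L},\qquad\Lambda=7\sqrt K,\qquad\varepsilon=\frac{(qK)^{3/2}}{\sqrt d}.
\]
Then $\Pr(|\zeta|>\Lambda)\le n^{-10}$. Also $\varepsilon\ge n^{-1/2}$, and $\Lambda\varepsilon\le28\sqrt{c_1\rho}$.

Write $\Pr$ and $\E$ for the experiment in which all rows are clean. Write $\Pr_i$ and $\E_i$ for the experiment in which $X_i$ is replaced by $\mu+x'$, where $x'$ is the vector from Lemma~\ref{lem:hidden}. It satisfies $P_0x'=hu$. Let $T=\ip{\hat\mu,u}$. By \eqref{eq:form},
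\[
T=\ip{a,\zeta}\ \text{ under }\Pr,\qquad T=h\omega_i+\ip{a,\zeta}\ \text{ under }{\Pr}_i.
\]

\emph{No weight is large.} Let $\cB_i=\cA\cap\{h|\omega_i|>2\sigma\Lambda\}$. By \eqref{eq:A}, we have $\Pr(\cG,|T|>\sigma\Lambda)\le2n^{-10}$. This event depends only on $\hat\mu$, so Proposition~\ref{prop:test} gives $\Pr_i(\cG,|T|>\sigma\Lambda)\lesssim n^{-3}$. Under $\Pr_i$, it contains $\cB_i\cap\{|\zeta|\le\Lambda\}$. Together with Lemma~\ref{lem:hidden}(a), this yields
\begin{equation}\label{eq:B}
{\Pr}_i(\cB_i)\lesssim n^{-3}\qquad\text{and}\qquad\Pr(\cB_i)\lesssim n^{-3}.
\end{equation}

\emph{An upper bound on a test statistic.} Let $\phi=T\,\one\{\cG,\ |T|\le3\sigma\Lambda\}$, which is a function of $\hat\mu$. Let $Q$ be an orthogonal map that is the identity on $E_0^\perp$. For clean data, $XQ=X$ and $Q\Sigma_0=\Sigma_0Q=\Sigma_0$. Hence replacing $Z$ by $QZ$ in Lemma~\ref{lem:normal} applies $Q$ to every vector on the list and changes nothing that the procedure observes. It sends $\hat\mu$ to $Q\hat\mu$ and preserves $\cA$. Since $QZ$ has the law of $Z$, it follows that $\E\phi=0$ and
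\[
\E[\one_\cA T^2]=\frac{\E[\one_\cA|P_0Za|^2]}{d_0}\le\frac{\sigma^2\,\E\|P_0Z\|^2}{d_0}\lesssim\sigma^2.
\]
Thus $\E\phi^2\lesssim\sigma^2+\sigma^2\Lambda^2n^{-10}\lesssim\sigma^2$, and Proposition~\ref{prop:test} gives
\begin{equation}\label{eq:up}
\E_i\phi\lesssim\sigma\sqrt\rho+\sigma\Lambda n^{-3}.
\end{equation}

\emph{A lower bound on the same statistic.} Under $\Pr_i$, on the event $\cZ\cap\cB_i^c\cap\{|\zeta|\le\Lambda\}$ we have
\[
\phi=h\omega_i\one_{\cA\setminus\cB_i}+\one_\cA\ip{a,\zeta}\one\{|\zeta|\le\Lambda\}.
\]
Both sides are always bounded by $3\sigma\Lambda$ in absolute value. By \eqref{eq:B} and Lemma~\ref{lem:hidden}(b), with $J_i=J(X_i-\mu,Z)$,
\begin{equation}\label{eq:low}
\E_i\phi=\E\big[h\omega_i\one_{\cA\setminus\cB_i}\big]+\E\big[\one_\cA\ip{a,J_i}\big]+O(\sigma\Lambda\varepsilon).
\end{equation}
The expectations on the right refer to the same clean experiment for every $i$, so we can sum inside them.

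The sum $\sum_ih\omega_i\one_{\cA\setminus\cB_i}$ is at least $h/2$ on $\cA\setminus\bigcup_i\cB_i$, an event of probability at least $1/2$. It vanishes off $\cA$. It is at least $-2n\sigma\Lambda$ on $\bigcup_i\cB_i$, an event of probability $O(n^{-2})$. Its expectation is therefore at least $h/4-O(\sigma\Lambda/n)$.

Given $Z$, the vectors $J_i$ are independent and have norm at most $\Lambda$. They are also centered, because $J$ is odd in its first argument. Hence
\[
\Big|\E\Big[\one_\cA\Big\langle a,\sum_iJ_i\Big\rangle\Big]\Big|\le\sigma\,\E\Big|\sum_iJ_i\Big|\le\sigma\Lambda\sqrt n.
\]
Summing \eqref{eq:up} and \eqref{eq:low} over $i$, and using $\varepsilon\ge n^{-1/2}$, we obtain
\[
h\lesssim n\sigma\sqrt\rho+n\sigma\Lambda\varepsilon\lesssim n\sigma\sqrt\rho.
\]
Since $h\asymp\sqrt d/q$ and $\sigma=4\alpha/\sqrt{\kappa d}$, this is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
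Let $p=d-\lfloor d/4\rfloor$ and $\tau=1/(15d)$. Take $\Sigma_0=W/(20p)$, where $W$ is a standard Wishart matrix on $E_*^\perp\cong\re^p$. Write $\Pr^+$ for the clean experiment with $p+2$ degrees of freedom, and $\Pr^-$ for the clean experiment with $p-4$ degrees of freedom. In both, $\|\Sigma_0\|\le1/2$ with probability at least $1-n^{-10}$. Define $\Pr_i^\pm$ by adding $\tau y$ to row $i$, where $y$ is an independent standard Gaussian vector in $E_*^\perp$. For $t>0$, we follow the event $\cC_{i,t}=\cA\cap\{\omega_i>t\}$ through these experiments.

\emph{Adding the outlier.} Let $\mathcal W=\{\|\Sigma_0\|\le1/2,\ \tr W^{-1}\le10p\}$. Under $\Pr^+$, the mean of $\tr W^{-1}$ is $p$. Markov's inequality and accuracy then give $\Pr^+(\mathcal W\cap\cA)\ge1/2$. On $\mathcal W$ we have $\tau^2\tr\Sigma_0^{-1}\le1$, with inverses taken on $E_*^\perp$. The ratio of the density of $\cN(0,\Sigma_0)$ to that of $\cN(0,\Sigma_0+\tau^2I)$ on this subspace is everywhere at most $\det(I+\tau^2\Sigma_0^{-1})^{1/2}\le\sqrt e$. Therefore
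\begin{equation}\label{eq:dom}
{\Pr}^+(\mathcal W\cap\cC_{i,t})\le2\,{\Pr}_i^+(\cC_{i,t}).
\end{equation}

\emph{Making the covariance singular.} By Lemma~\ref{lem:sim}, a single procedure generates $(Z,\omega,a)$ under both $\Pr_i^+$ and $\Pr_i^-$. It uses $K+1$ samples from $\cN(0,\Sigma_0)$, one of them for row $i$, and at most $K$ products with $\Sigma_0$. Lemma~\ref{lem:wishart} gives
\begin{equation}\label{eq:cont}
{\Pr}_i^+(\cC_{i,t})^2\le e^{18}\,{\Pr}_i^-(\cC_{i,t}).
\end{equation}

\emph{Exposing the outlier.} In the singular experiments, let $P_0$ be the projection onto the four-dimensional kernel of $W$ in $E_*^\perp$. By \eqref{eq:form},
\[
P_0\hat\mu=P_0Za\ \text{ under }{\Pr}^-,\qquad P_0\hat\mu=\omega_i\tau P_0y+P_0Za\ \text{ under }{\Pr}_i^-.
\]
Given $W$, we have $\|P_0Z\|\le\sqrt d/4$ with probability at least $1-n^{-10}$. In that case $|P_0Za|\le\theta$ on $\cA$. We claim that
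\[
{\Pr}_i^-(\cG,\ |P_0\hat\mu|>\theta)\lesssim n^{-3}.
\]
To see this, condition on a value of $W$ with $\|\Sigma_0\|\le1/2$. Under (a), the same event has probability at most $2n^{-10}$ for clean data, and Proposition~\ref{prop:test} applies. Under (b), the event $|P_0\hat\mu|>\theta$ implies that the Mahalanobis error exceeds $\alpha$. This proves the claim.

A standard Gaussian vector in $\re^4$ has norm at most $x$ with probability at most $x^4$. Consequently,
\[
{\Pr}_i^-(\cC_{i,t})\lesssim n^{-3}+\Pr(t\tau|P_0y|\le2\theta)\lesssim n^{-3}+\Big(\frac{\theta}{t\tau}\Big)^4.
\]
By \eqref{eq:dom} and \eqref{eq:cont}, we get $\Pr^+(\mathcal W\cap\cC_{i,t})\lesssim n^{-3/2}+\min\{1,(\theta/(t\tau))^2\}$. On $\cA$, \eqref{eq:A} implies $\sum_i\min\{1,(\omega_i)_+\}\ge1/2$. Hence
\[
\frac14\le\sum_{i=1}^n\int_0^1{\Pr}^+(\mathcal W\cap\cC_{i,t})\,dt\lesssim n^{-1/2}+\frac{n\theta}\tau.
\]
Since $n$ is large, $\theta\gtrsim\tau/n$, which says that $\alpha\gtrsim\sqrt\kappa/(nd)$.
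\end{proof}

\subsection{A normal form for the estimator}
\begin{lemma}\label{lem:normal}
For every fixed $(X,\Sigma_0)$, the law of \eqref{eq:rot} is produced by one procedure of the following kind. It keeps a list of vectors in $\re^d$, which initially holds the columns of a standard Gaussian $Z\in\re^{d\times K}$. In each of $q$ passes it requests at most $b$ products $Xv$, $X^\top\psi$ or $\Sigma_0v$, where each $v$ is a linear combination of the list at the start of the pass. It appends the answers $X^\top\psi$ and $\Sigma_0v$ to the list. Its output is a linear combination of the list. All coefficients, and all vectors $\psi$, depend only on independent randomness, inner products of vectors on the list, and the answers $Xv$. In particular, \eqref{eq:form} holds with $(\omega,a)$ computed from this information.
\end{lemma}
\begin{proof}
Treat $G$ as part of the independent randomness. The products requested by $\tilde\mu$ then reduce to $X(O^\top v')$, $O(X^\top\psi)$ and $O(\Sigma_0O^\top v')$, where $v'$ and $\psi$ are explicitly known vectors. We reveal $O$ only as it is needed. We maintain matrices $F,F'$ with orthonormal columns and $OF=F'$. The columns of $F$ are known linear combinations of the list, and $F'$ is known explicitly. By invariance of Haar measure, given the evaluations so far, $O$ is uniform among orthogonal matrices with $OF=F'$.

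To evaluate $O^\top v'$, write $v'=F'c+\beta e'$, where $e'$ is a unit vector orthogonal to $F'$. The answer is $Fc+\beta e$, where $e$ is a uniform unit vector orthogonal to $F$. We generate $e$ by projecting the next unused column of $Z$ off $F$ and normalizing. That column has not been inspected before, so $e$ has the correct conditional law, and only inner products are used.

To evaluate $Oy$ for $y$ on the list, compute the decomposition $y=Fc+\beta e$ from inner products. The answer is $F'c+\beta e'$, where $e'$ is a uniform unit vector orthogonal to $F'$, drawn from independent randomness.

In either case, if $\beta\ne0$, append $e$ to $F$ and $e'$ to $F'$. Including the output, $O^\top$ is evaluated at most $qb+1=K$ times, so $Z$ has enough columns.
\end{proof}

\begin{lemma}\label{lem:weights}
There is an event $\cZ$, determined by $P_*Z$, such that $\Pr(\cZ^c)\le n^{-10}$ and \eqref{eq:A} holds. The event $\cG$ is determined by $(P_*Z,\omega,a)$.
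\end{lemma}
\begin{proof}
By \eqref{eq:form},
\[
P_*(\hat\mu-\mu)=(\one^\top\omega-1)\mu+P_*Za,
\]
which gives the last statement. Let $P'$ be the projection onto $E_*\cap\mu^\perp$. Let $\cZ$ be the event that $P'Z$ has smallest singular value at least $\sqrt d/4$ and that $|Z^\top\mu|\le|\mu|\sqrt d/4$. Since $K\le d/100$, we have $\Pr(\cZ^c)\le4e^{-d/200}\le n^{-10}$. On $\cG\cap\cZ$, applying $P'$ to the display gives $|a|\le4\theta/\sqrt d=\sigma$. Taking its component along $\mu$ then gives $|\one^\top\omega-1|\,|\mu|\le2\theta$. Finally, $2\theta/|\mu|=2\alpha/R\le1/2$.
\end{proof}

\subsection{Simulating products with the clean observations}
The next lemma uses Gaussian conditioning in the manner of \citet{Bolthausen}.
\begin{lemma}\label{lem:sim}
Fix $i$. Suppose that $X_i=\mu+x$ for a given $x$ and that the other rows are clean. The conditional law of $(\omega,a)$ given $(\Sigma_0,x,Z)$ can be generated from $\mu$, $x$, $Z$, independent samples $\xi_1,\dots,\xi_K\sim\cN(0,\Sigma_0)$, and at most $K$ adaptive products with $\Sigma_0$. The generating procedure depends on these inputs only through the numbers
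\begin{equation}\label{eq:gram}
\ip{y,\Sigma_0^ly'},\qquad0\le l\le2q,
\end{equation}
where $y$ and $y'$ range over $\mu$, $x$, the columns of $Z$ and the $\xi_k$.
\end{lemma}
\begin{proof}
Let $Y$ have rows $X_j-\mu$, $j\ne i$. Given $\mu$ and $x$, products with $X$ reduce to products with $Y$. We answer them one at a time. Let $V$ have as columns the vectors $v$ for which $Yv$ has been answered. Let $Q$ be the projection onto the span of the vectors $\psi$ for which $Y^\top\psi$ has been answered. Put $Q^\perp=I-Q$ and $\Pi=V(V^\top\Sigma_0V)^+V^\top\Sigma_0$, where $+$ denotes the pseudoinverse.

Each request is determined by earlier answers and independent randomness, so we may condition as though the requests were fixed. Since $(I-\Pi)^\top\Sigma_0V=0$, the Gaussian matrix $Q^\perp Y(I-\Pi)$ is independent of $(QY,YV)$. The conditional law of $Y$ is therefore that of
\[
QY+Q^\perp Y\Pi+Q^\perp\tilde Y(I-\Pi),
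\]
where $\tilde Y$ is an independent copy of $Y$. The next answer can thus be generated by one of the formulas
\begin{align*}
Y^\top\psi&=Y^\top Q\psi+\Sigma_0V(V^\top\Sigma_0V)^+(YV)^\top Q^\perp\psi+|Q^\perp\psi|\,(I-\Pi^\top)\xi,\\
Yv&=QYv+Q^\perp(YV)(V^\top\Sigma_0V)^+V^\top\Sigma_0v+\{v^\top\Sigma_0(I-\Pi)v\}^{1/2}Q^\perp g.
\end{align*}
Here $\xi$ is an unused sample and $g$ is an independent standard Gaussian vector.

The first answer is a linear combination of earlier answers of its type, of $\xi$, and of the columns of $\Sigma_0V$. Its coefficients, and the whole of the second answer, are computed from $YV$, $g$ and inner products among these vectors, $V$, $v$ and $\Sigma_0v$. Each request uses at most one sample or one new product $\Sigma_0v$. By induction, after $m$ passes every vector on the list is a known linear combination of the vectors $\Sigma_0^ly$ with $l\le m$. All inner products that are needed are therefore determined by \eqref{eq:gram}.
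\end{proof}

\subsection{An outlier that is hidden for $q$ passes}
We use the notation from the proof of Theorem~\ref{thm:main}.
\begin{lemma}\label{lem:hidden}
There is a random vector $x'\perp E_*$, independent of $Z$ and of the other rows, with $P_0x'=hu$, such that the following hold for every $i$.
\begin{enumerate}[label=(\alph*)]
\item If an event $\cC$ is determined by $(P_*Z,\omega,a)$, then $\Pr(\cC)\le2\Pr_i(\cC)+O(n^{-10})$.
\item There is an $\re^K$-valued function $J$, with $|J|\le\Lambda$ and $J(-x,Z)=-J(x,Z)$, such that
\[
\E_i\big[\phi_1+\ip{\phi_2,\zeta}\one\{|\zeta|\le\Lambda\}\big]=\E\big[\phi_1+\ip{\phi_2,J(X_i-\mu,Z)}\big]+O\big(\varepsilon(\sup|\phi_1|+\Lambda\sup|\phi_2|)\big)
\]
for all bounded functions $\phi_1\in\re$ and $\phi_2\in\re^K$ of $(P_*Z,\omega,a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Matching the moments.} A clean, centered row has the form $x=\sum_{j=0}^L\ell_ju_j$. Here $u_0=u$ and $\ell_0=0$. For $j\ge1$, $u_j$ is uniform on the unit sphere of $E_j$ and $\ell_j^2\sim t_j\chi^2_{d_j}$, all independently. By \eqref{eq:mass}, $t_jd_j\ge4h^2$. Hence the event $\mathcal R=\{\min_{j\ge1}\ell_j^2\ge2h^2\}$ fails with probability at most $Le^{-d/(128L)}\le n^{-10}$.

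Let $\beta_0=1$, $\beta_L=(-1)^L$, and $\beta_j=2(-1)^j$ for $0<j<L$. Draw the $\ell_j$ conditionally on $\mathcal R$, and define
\[
x'=\sum_{j=0}^L\ell_j'u_j,\qquad\ell_j'=\sqrt{\ell_j^2+\beta_jh^2}.
\]
Then $P_0x'=hu$. We have $t_j=(1-\cos(j\pi/L))/4$, so $t_j^l$ is a cosine polynomial of degree $l$ in $j\pi/L$. For integers $0\le k<L$,
\[
\sum_{j=0}^L\beta_j\cos(kj\pi/L)=\sum_{j=0}^{2L-1}(-1)^j\cos(kj\pi/L)=0.
\]
With the convention $0^0=1$, it follows that
\begin{equation}\label{eq:mom}
m_l\coloneqq\sum_j\ell_j^2t_j^l=\sum_j\ell_j'^2t_j^l,\qquad0\le l\le4q+1.
\end{equation}

\emph{What the estimator sees.} In Lemma~\ref{lem:sim}, take the $\xi_k$ to be the columns of $\Sigma_0^{1/2}Z'$, where $Z'$ is an independent copy of $Z$. Let $\bar Z=[Z,Z']$, and put
\[
S_j=\bar Z^\top P_j\bar Z,\qquad\gamma_j=(\gamma_j^{(1)},\gamma_j^{(2)})=(Z^\top u_j,Z'^\top u_j).
\]
In particular, $\zeta=\gamma_0^{(1)}$. For $0\le l\le2q$, let
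\[
y_l=\sum_j\ell_jt_j^l\gamma_j^{(1)},\qquad\tilde y_l=\sum_j\ell_jt_j^{l+1/2}\gamma_j^{(2)},
\]
with $\ell_j'$ in place of $\ell_j$ under $\Pr_i$. The numbers \eqref{eq:gram} are the same functions of
\[
\cV=\big(P_*Z,\ (S_j)_{j\le L},\ (m_l)_{l\le4q+1},\ (y_l,\tilde y_l)_{l\le2q}\big)
\]
in both experiments. So $(\omega,a)$ is generated from $\cV$ and independent randomness, by the same rule in both. Extend this rule arbitrarily to values of $\cV$ that cannot occur.

\emph{Two ideal experiments.} The pairs $(\gamma_j,S_j)$ are independent of each other, of the lengths, and of $P_*Z$. Form an ideal version of each experiment by making $\gamma_j$ independent of $S_j$ for every $j$, keeping the marginal laws. In the clean version, also condition the lengths on $\mathcal R$.

Apply Lemma~\ref{lem:decouple} in each $E_j$. By \eqref{eq:mass}, $\sum_j\Lambda^3/\sqrt{d_j}\lesssim\varepsilon$. Hence, in each experiment, the real and ideal laws of the lengths, $P_*Z$ and the pairs $(\gamma_j,S_j)$ have density ratio $e^{O(\varepsilon)}$, outside a set that has probability $O(n^{-10})$ under both. In particular, their total variation distance is $O(\varepsilon)$.

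In the ideal experiments, given the lengths, $P_*Z$ and the $S_j$, the families $(y_l)$ and $(\tilde y_l)$ are independent and centered Gaussian, with
\[
\E\,y_ly_{l'}^\top=m_{l+l'}I_K,\qquad\E\,\tilde y_l\tilde y_{l'}^\top=m_{l+l'+1}I_K.
\]
By \eqref{eq:mom}, $(\cV,\omega,a)$ has \emph{exactly} the same law in the two ideal experiments. Passing from $\Pr$ through the ideal experiments to $\Pr_i$ proves (a), provided that $c_1$ is small.

For (b), consider the ideal experiment with the outlier. Let $H=(m_{l+l'})_{0\le l,l'\le2q}$, let $\mathbf y$ be the matrix with columns $y_0,\dots,y_{2q}$, and let $e_0$ be the first coordinate vector. Given the lengths, the covariance between $\zeta$ and $y_l$ is $hI_K$ for $l=0$ and zero for $l\geq1$. By Gaussian regression, the conditional law of $\zeta$ given the lengths and $(\cV,\omega,a)$ is
\[
\cN\big(h\,\mathbf yH^+e_0,\ (1-h^2e_0^\top H^+e_0)_+I_K\big).
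\]
Let $J$ be the mean of $\zeta\one\{|\zeta|\le\Lambda\}$ under this law. It is a function of $(H,\mathbf y)$, it is odd in $\mathbf y$, and $|J|\le\Lambda$.

Now pass from $\Pr_i$ to its ideal version, replace $\zeta\one\{|\zeta|\le\Lambda\}$ by $J$, and pass through the ideal clean experiment to $\Pr$. The total variation bounds give the error term in (b). Under $\Pr$, with $x=X_i-\mu$, we have $m_l=x^\top\Sigma_0^lx$ and $y_l=Z^\top\Sigma_0^lx$. So $J$ is a function of $(x,Z)$ that is odd in $x$.
\end{proof}

\begin{lemma}\label{lem:decouple}
Let $K\ge\log n$, $\Lambda=7\sqrt K$ and $m\le n$, and suppose that $\Lambda^3/\sqrt m$ is less than a small constant. Let $\bar Z\in\re^{m\times2K}$ be standard Gaussian, let $u$ be a unit vector, and put $\gamma=\bar Z^\top u$ and $S=\bar Z^\top\bar Z$. The joint law of $(\gamma,S)$ and the product of its marginals have density ratio $\exp(O(\Lambda^3/\sqrt m))$ on a set that has probability at least $1-4n^{-12}$ under both.
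\end{lemma}
\begin{proof}
Take the set $\{|\gamma|\le\Lambda,\ \|S/m-I\|\le3\Lambda/\sqrt m\}$. The probability bound uses only the marginal laws, and follows from Lemma~\ref{lem:facts}(a) with $t=5\sqrt K$. Under the joint law, $S-\gamma\gamma^\top$ is independent of $\gamma$ and is Wishart with $m-1$ degrees of freedom. By Lemma~\ref{lem:facts}(c), the density ratio is a constant multiple of
\[
\det(S/m)^{-1/2}\,(1-\gamma^\top S^{-1}\gamma)^{(m-2K-2)/2}\,e^{|\gamma|^2/2}.
\]
On our set, $\log\det(S/m)=O(K\Lambda/\sqrt m)$ and $\gamma^\top S^{-1}\gamma=(1+O(\Lambda/\sqrt m))|\gamma|^2/m$. The logarithm of the display is thus $O(\Lambda^3/\sqrt m+\Lambda^4/m)=O(\Lambda^3/\sqrt m)$. Both laws give the set mass $1-O(n^{-12})$. Integrating over it shows that the logarithm of the constant is also $O(\Lambda^3/\sqrt m)$.
\end{proof}

\subsection{Adaptive products with a Wishart matrix}
The decomposition used for the products below is that of \citet{Braverman}. We also need to allow Gaussian samples.
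\begin{lemma}\label{lem:wishart}
Let $W$ be a standard Wishart matrix on $\re^p$ with $\nu$ degrees of freedom, and let $4k\le p-4$. A randomized procedure receives $k$ samples from $\cN(0,W)$, independent given $W$, and makes $k$ adaptive products with $W$. For every event $\cC$ determined by its output,
\[
{\Pr}_{\nu=p+2}(\cC)^2\le e^{18}\,{\Pr}_{\nu=p-4}(\cC).
\]
\end{lemma}
\begin{proof}
We first show that the output can be generated from independent variables $\chi^2_\nu,\chi^2_{\nu-1},\dots,\chi^2_{\nu-2k+1}$, by a randomized rule that does not depend on $\nu$.

Write $W=Y^\top Y$, with $Y\in\re^{\nu\times p}$ standard Gaussian. The samples are the rows of $GY$, with $G\in\re^{k\times\nu}$ an independent standard Gaussian matrix. Gram--Schmidt gives $G=TQ$, where $Q$ has orthonormal rows and $T$ is lower triangular. The entries of $T$ are independent, with $T_{jj}^2\sim\chi^2_{\nu-j+1}$ and standard Gaussians below the diagonal. By rotation invariance, $Y_1=QY$ is standard Gaussian and $W=Y_1^\top Y_1+W'$, where $W'$ is Wishart with $\nu-k$ degrees of freedom and $T,Y_1,W'$ are independent. Revealing $T$ and $Y_1$ supplies the samples, and reduces products with $W$ to products with $W'$.

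If $W'$ is Wishart with $m$ degrees of freedom on a subspace containing the unit vector $v$, then
\[
W'=(\chi v+g)(\chi v+g)^\top+W''.
\]
Here $\chi^2\sim\chi^2_m$, $g$ is standard Gaussian on the orthogonal complement of $v$ in that subspace, and $W''$ is Wishart on this complement with $m-1$ degrees of freedom. The three are independent. To see this, rotate the Gaussian factor of $W'$ on the left so that it maps $v$ to a multiple of the first coordinate vector. Revealing $\chi$ and $g$ answers the product, and reduces later products to products with $W''$. We repeat this $k$ times, using an arbitrary unit vector whenever a request has no component in the remaining subspace. This gives the claimed rule.

Let $g_m$ be the density of $\chi^2_m$. Since $g_{m+6}(x)/g_m(x)$ is proportional to $x^3$,
\[
\int\frac{g_{m+6}^2}{g_m}=\frac{\E(\chi^2_m)^6}{\{\E(\chi^2_m)^3\}^2}=\frac{(m+6)(m+8)(m+10)}{m(m+2)(m+4)}\le e^{18/m}.
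\]
For $\nu=p-4$ there are $2k$ variables, each with $m\ge2k$. The likelihood ratio therefore has second moment at most $e^{18}$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{The error of the polynomial balloon mean}
\begin{lemma}\label{lem:poly}
Let $D\geq1$ and $\Theta=\max\{1,\sqrt\kappa/D\}$. For all $v\in\re^d$,
\[
|Bv|\le2|v|_\Sigma,\qquad|v|_\Sigma\le5\Theta|Bv|,\qquad|\Gamma^{-1}v|\le|Bv|,\qquad\|B\Gamma\|\le200.
\]
\end{lemma}
\begin{proof}
Write $t=\sin^2x$ with $0<x\le\pi/2$. The Chebyshev recurrence shows that $\Phi_k(t)=\sin^2(kx)/\sin^2x$. Thus $0\le\Phi_k(t)/k^2\le\min\{1,1/(k^2t)\}$, and comparison with an integral gives $f(t)\le\min\{D,2t^{-1/2}\}$. If $k\le t^{-1/2}$, then $kx\le\pi/2$, and so $\Phi_k(t)/k^2\ge4/\pi^2$. There are at least $\min\{D,t^{-1/2}\}/2$ such $k$ in $\{1,\dots,D\}$. Hence
\[
\frac2{\pi^2}\min\{D,t^{-1/2}\}\le f(t)\le2\min\{D,t^{-1/2}\},\qquad1\le\frac{100}{\pi^4}\le25(t+D^{-2})f(t)^2\le200.
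\]
Apply these bounds to the eigenvalues of $\Sigma$, which lie in $[1/\kappa,1]$.
\end{proof}

\begin{lemma}\label{lem:upper}
Suppose that Conditions~\ref{cond:model} and~\ref{cond:par} hold, $q\ge3M$, and $A$ is a large enough constant. With probability at least $2/3$,
\[
|\tilde\mu_M-\mu|_\Sigma\lesssim\sqrt{\frac dn}+\frac{d\sqrt\kappa}{qn\sqrt\rho}.
\]
\end{lemma}
\begin{proof}
Put $Y_i=X_i-\mu$, $e_m=|B(\tilde\mu_m-\mu)|$ and $\beta=\sqrt d/(n\sqrt\rho)\le n^{-1/2}$. Until $A$ is chosen, implicit constants do not depend on it.

\emph{One iteration.} In iteration $m$, let $p_i^0=\min\{1,r_m/|\Omega^\top BY_i|\}$. With probability at least $2/3$, the following hold in all $M$ iterations:
\begin{gather*}
\Big|\frac1n\sum_ip_i^0Y_i\Big|_\Sigma\lesssim\sqrt{\frac dn},\qquad\frac1n\sum_i(1-p_i^0)\lesssim\frac d{r_m^2},\qquad\sup_{|v|=1}\frac1n\sum_i|\ip{\Sigma^{-1/2}Y_i,v}|\lesssim1,\\
|\Omega^\top B(\tilde\mu_m-\mu)|\lesssim e_m,\qquad|z|\lesssim\sqrt d,\qquad|z_0|\lesssim1.
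\end{gather*}
Each follows from Markov's inequality. For the first, given $\Omega$ the vectors $p_i^0Y_i$ are independent and symmetric, with $\E|p_i^0Y_i|_\Sigma^2\le d$. For the second, $\E|\Omega^\top BY_i|^2\le4d$. For the third, symmetrization and contraction \citep[Chapters~4 and~6]{LT} bound the expectation by $1+4\sqrt{d/n}$. For the fourth, $\Omega$ is independent of $\tilde\mu_m$. We work on this event.

The map $x\mapsto\min\{1,r/x\}$ is $1/r$-Lipschitz, so $\max_i|p_i-p_i^0|\lesssim e_m/r_m$. Hence
\begin{equation}\label{eq:stat}
\Big|\frac1n\sum_ip_iY_i\Big|_\Sigma\lesssim\sqrt{\frac dn}+\frac{e_m}{r_m}.
\end{equation}
Suppose that
\begin{equation}\label{eq:inv}
r_m\ge C_2(\sqrt d+e_m)
\end{equation}
for a large constant $C_2$. Then $\bar p\coloneqq n^{-1}\sum_ip_i\ge3/4$, and $|N_m-\bar p|\lesssim1/(n\sqrt\rho)\le\beta$. The update can be written as
\[
N_m(\tilde\mu_{m+1}-\mu)=\frac1n\sum_ip_iY_i+\Big[(N_m-\bar p)(\tilde\mu_m-\mu)+\frac{4r_ms}n\Gamma z\Big].
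\]
By Lemma~\ref{lem:poly}, the bracket has norm $O(\beta r_m)$ after multiplication by $B$. Using \eqref{eq:stat}, $N_m\ge1/2$ and Lemma~\ref{lem:poly} again, we obtain
\begin{equation}\label{eq:rec}
e_{m+1}\le C_3\Big(\sqrt{\frac dn}+\frac{e_m}{r_m}+\beta r_m\Big),\qquad|\tilde\mu_{m+1}-\mu|_\Sigma\le C_3\Big(\sqrt{\frac dn}+\frac{e_m}{r_m}+\Theta\beta r_m\Big).
\end{equation}

\emph{All iterations.} Fix $A\ge4C_2(1+C_3)$. Since $e_0\le2R$ and $n\rho\ge d$, \eqref{eq:inv} holds for $m=0$. The radii satisfy $r_{m+1}\ge A\sqrt d$ and $\beta r_m\le n^{-1/4}r_{m+1}$. So if \eqref{eq:inv} holds at $m\le M-2$, then $e_{m+1}\le C_3(2+n^{-1/4}r_{m+1})$, and it holds at $m+1$ because $n$ is large. Thus \eqref{eq:rec} holds throughout.

We have $r_{M-3}=r_{M-2}=A\sqrt{n\rho}$, and at this radius $\beta r_m=A\sqrt{d/n}$. These two iterations give first $e_{M-2}\lesssim1$, and then $e_{M-1}\lesssim\sqrt{d/n}+(n\rho)^{-1/2}\lesssim\sqrt{d/n}$, where we used $\rho\ge1/d$. The last iteration has $r_{M-1}=A\sqrt d$, so
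\[
|\tilde\mu_M-\mu|_\Sigma\lesssim\sqrt{\frac dn}+\frac{\Theta d}{n\sqrt\rho}.
\]
The result follows from $D\asymp q$ and $d/(n\sqrt\rho)\le\sqrt{d/n}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:priv}}
\begin{proof}
In one iteration, the recurrence for $\Phi_k$ computes $B\Omega$ in $D-1$ passes and $\Gamma z$ in $D$ passes. The products $XB\Omega$ and $X^\top(p_1,\dots,p_n)^\top$ take one pass each. In total there are $M(2D+1)\le q$ passes of at most $b$ products, and only $2M$ of the passes involve $X$. This gives the running time.

For privacy, fix adjacent inputs whose differing rows are $x$ and $x'$. Given $\tilde\mu_m$, call $\Omega$ good if $|\Omega^\top B(y-\tilde\mu_m)|\ge|B(y-\tilde\mu_m)|/2$ for both $y\in\{x,x'\}$. This is the same event for the two inputs. By Lemma~\ref{lem:facts}(b), it has probability at least $1-2e^{-b/4}$.

Fix a good $\Omega$. The common rows receive the same weights under both inputs, and each differing row satisfies $|p_iB(X_i-\tilde\mu_m)|\le2r_m$. By Lemma~\ref{lem:poly}, the two values of $\Gamma^{-1}\sum_ip_i(X_i-\tilde\mu_m)$ differ by at most $4r_m$. The two values of $\sum_ip_i$ differ by at most $1$. Each of the two noisy releases therefore has R\'enyi divergence of order $\lambda$ at most $\lambda\rho/(2M)$, in both directions.

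Consider the modified algorithm that draws every $\Omega$ conditionally on being good. By composition, its output laws on the two inputs have divergence at most $\lambda\rho$ in both directions. We may assume that $\delta<1$. On each input, the true output law is then at least $(1-2e^{-b/4})^M\ge1-\delta$ times the modified law, which gives the required decomposition.
\end{proof}

\section{Useful existing results}
\begin{lemma}\label{lem:facts}
Let $Y\in\re^{m\times k}$ be standard Gaussian, with $m\ge k$.
\begin{enumerate}[label=(\alph*)]
\item \citep{DS} For $t>0$, with probability at least $1-2e^{-t^2/2}$, all singular values of $Y$ lie within $\sqrt k+t$ of $\sqrt m$.
\item (Chernoff bound) For $0<x<1$, $\Pr(\chi^2_m\le xm)\le(xe^{1-x})^{m/2}$. This is at most $e^{-m/16}$ for $x=1/2$, and at most $e^{-m/4}$ for $x=1/4$.
\item \citep{Muirhead} The Wishart matrix $S=Y^\top Y$ has density proportional to $\det(S)^{(m-k-1)/2}e^{-\tr S/2}$ on positive definite matrices. If $m\ge k+2$, then $\E S^{-1}=I/(m-k-1)$.
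\item (Fano's method; \citealp[Chapter~15]{Wainwright}) There is a constant $c>0$ such that, for $d$ large and $n\ge d$, every estimator based on $n$ samples from $\cN(\mu,I_d)$ has Euclidean error at least $c\sqrt{d/n}$ with probability at least $1/2$, for some $|\mu|\le1$.
\end{enumerate}
\end{lemma}

\end{document}
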